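# Linear Multiplicative Weights on the Hypercube: Where Polynomial Time Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

Putta and Shetty showed that exponential weights over the $2^n$ vertices of the hypercube can be run in polynomial time under linear losses. Multiplicative weights has a second standard form, called Prod, in which the factor $e^{-\eta\ell}$ is replaced by $1-\eta\ell$. We ask whether this form can also be run on the hypercube.

The answer depends on the learning rate, and we locate the threshold up to a constant factor. For $L_\infty$ losses and horizons $T\ge n^6$, Prod can be run in polynomial time if $\eta\le c/\sqrt{T\log n}$. It is NP-hard to run, even approximately, if $\eta\ge C/\sqrt{T\log n}$. The hard range contains the rate at which exponential weights is minimax optimal.

The algorithm rests on a new mixing theorem. Glauber dynamics for the weights $\exp(h^\top X-\frac12X^\top JX)$ has relaxation time $O(n)$ whenever $J$ is positive semidefinite with diagonal at most $c^2/\log n$. No further condition is placed on $h$, or on the rank or spectrum of $J$.

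## 1 Introduction

Consider a game of $T$ rounds. In round $t$ a player picks $X_t\in\{0,1\}^n$, pays $X_t^\top l_t$, and then sees the loss vector $l_t$. We make the $L_\infty$ assumption $\|l_t\|_\infty\le1$.

One way to play is to treat every vertex as an expert, keep a weight $w_t(X)$ for it, and draw $X_t$ with probability proportional to its weight. Two updates are in common use.

1. *Exponential (Exp2):* $w_{t+1}(X)=\exp(-\eta X^\top l_t)\,w_t(X)$.
2. *Linear (Prod):* $w_{t+1}(X)=(1-\eta X^\top l_t)\,w_t(X)$, where $\eta\le 1/(2n)$.

The linear update is the one around which Arora et al. (2012) organize their survey. It has a second-order guarantee (Cesa-Bianchi et al., 2007): its expected regret against any vertex $X^\star$ is at most
$$\frac{n\log 2}{\eta}+\eta\sum_{t=1}^T({X^\star}^\top l_t)^2 .$$
If the last sum is at most $Q$, this suggests the rate $\eta=\sqrt{n\log2/Q}$. The worst case $Q=n^2T$ gives a rate of order $1/\sqrt{nT}$. The value $Q=nT$, typical of losses with random signs, gives $\sqrt{\log 2/T}$.

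Putta and Shetty (2018) observed that the distribution of Exp2 is a product of $n$ Bernoulli distributions. Their algorithm PolyExp therefore implements Exp2 in polynomial time at every learning rate, and at $\eta=\sqrt{\log2/T}$ it has the optimal regret $O(n\sqrt T)$.

When the experts are listed explicitly, the two updates cost the same. We ask whether this remains true on the hypercube: *for which learning rates can Prod be run in polynomial time?*

### 1.1 Our Contributions

An algorithm *runs Prod with accuracy $\delta$* if, given $l_1,\dots,l_{t-1}$, it outputs a vertex whose distribution is within total variation distance $\delta$ of Prod's distribution in round $t$. Logarithms are natural, and $n$ is larger than an absolute constant throughout. For polynomial horizons $T\ge n^6$ we obtain the last column of the following table.

| Learning rate | Exp2 | Prod |
|---|---|---|
| $\eta\le \dfrac{1}{160\sqrt{T\log n}}$ | polynomial time | polynomial time |
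| $\eta\ge \dfrac{14}{\sqrt{T\log n}}$ | polynomial time | NP-hard |

**Proposition 1.** *Unless $\mathrm{NP}=\mathrm{RP}$, the largest learning rate at which Prod can be run in polynomial time on $\{0,1\}^n$, for such horizons and all $L_\infty$ losses, is $\Theta(1/\sqrt{T\log n})$.*

This follows from Theorems 4 and 5. Prod's distribution is close to an Ising model whose interaction matrix is positive semidefinite with a small diagonal. Its operator norm can be nearly $n$ and its rank can be full. Our main technical result, Theorem 3, shows that the small diagonal alone implies rapid mixing. We prove it by adding $O(\log n)$ correction terms to the entropic regularizer of PolyExp.

The proofs for the algorithm are in Section 6. The lower bound is proved in the appendix.

### 1.2 Relation to Previous Works

Efficient implementations of exponential weights on combinatorial sets use the fact that a weight is a product over coordinates (Takimoto and Warmuth, 2003; Putta and Shetty, 2018; Farina et al., 2022; Fan et al., 2025). Prod's weights lack this property. Koolen and van Erven (2015) obtain second-order bounds efficiently by applying a Prod-type update to each coordinate, which is a different algorithm. We know of no earlier study of the complexity of Prod itself on the hypercube.

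The closest sampling results concern Ising models. Glauber dynamics mixes rapidly when the spectrum of the interaction matrix lies in a short interval (Eldan et al., 2022; Anari et al., 2022). For Prod this covers $\eta\le c/\sqrt{nT}$. Koehler et al. (2022) allow outlying eigenvalues, at a cost exponential in their sum when they have the sign that arises here. Mikulincer and Sohn (2025) treat a single such outlier. To our knowledge, no earlier result covers all loss sequences at rates beyond $1/\sqrt{nT}$ by more than a logarithmic factor.

In the other direction, known hardness results (Sly and Sun, 2012; Galanis et al., 2024) apply to positive semidefinite matrices whose diagonal is a sufficiently large constant. Our hard matrices have diagonal $O(1/\log n)$.

On $\mathbb Z^n$, a diagonal of order $1/\log n$ is the familiar condition for sampling discrete Gaussians (Gentry et al., 2008; Brakerski et al., 2013). Those samplers rely on translation invariance, which the hypercube lacks. Our lower bound exploits the periodic ripple measured by the smoothing parameter of Micciancio and Regev (2007).

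Several tools in the upper bound are borrowed. The correction terms form a loop expansion of the free energy, in the tradition of Plefka (1982) and Georges and Yedidia (1991), and we generate them recursively as in Kleinert et al. (2000). The constraint on the diagonal of the covariance appears in Opper and Winther (2001). Lemma 7 adapts the operator method of Mingo and Speicher (2012). The final step is the spectral independence theorem of Anari et al. (2020).

## 2 Algorithms and Equivalences

### 2.1 Prod

> **Algorithm:** Prod
>
> **Parameters:** Learning rate $\eta\le1/(2n)$
>
> For each round $t=1,\dots,T$:
> 1. Let $w_t(X)=\prod_{\tau<t}(1-\eta X^\top l_\tau)$ and $p_t(X)=w_t(X)/\sum_Yw_t(Y)$.
> 2. Play $X_t\sim p_t$ and observe $l_t$.

A single weight is easy to evaluate, so the only difficulty is sampling.

### 2.2 Approximate Equivalence of Prod and an Ising Model

For a symmetric matrix $J$ and a vector $h$, define a distribution on $\{0,1\}^n$ by
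$$\mu_{J,h}(X)=\exp\Big(h^\top X-\tfrac12X^\top JX-\Lambda(h)\Big),$$
where $\Lambda(h)$ is the logarithm of the normalizing constant.

**Theorem 2.** *Let $h=-\eta\sum_{\tau<t}l_\tau$ and $J=\eta^2\sum_{\tau<t}l_\tau l_\tau^\top$. Then for all $X$,*
$$|\log p_t(X)-\log\mu_{J,h}(X)|\le2T\eta^3n^3 .$$

Here $J\succeq0$ and $J_{ii}\le\eta^2T$. The distribution of Exp2 is $\mu_{0,h}$.

One step of *Glauber dynamics* picks a uniformly random coordinate and resamples it conditionally on the others. We set
$$\beta=\frac1{160^2\log n},$$
and call $J$ *admissible* if $J\succeq0$ and $J_{ii}\le\beta$ for all $i$.

**Theorem 3.** *Let $J$ be admissible and $h\in\mathbb R^n$. The covariance matrix $\Sigma$ of $\mu_{J,h}$ satisfies*
$$\Sigma\preceq(1+6\beta)\operatorname{diag}(\Sigma),$$
*and Glauber dynamics for $\mu_{J,h}$ has spectral gap at least $1/(2n)$.*

The gap for a product distribution is $1/n$, so this is within a factor of two of the gap for Exp2.

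### 2.3 PolyProd

> **Algorithm:** PolyProd
>
> **Parameters:** Learning rate $\eta$, accuracy $\delta$
>
> For each round $t=1,\dots,T$:
> 1. Start at the leader: set $X_i=1$ if $\sum_{\tau<t}l_{\tau,i}<0$, and $X_i=0$ otherwise.
> 2. Repeat $\lceil3n(n^2+\log(1/\delta))\rceil$ times: pick $i$ uniformly, and redraw $X_i\in\{0,1\}$ with probability proportional to $w_t(X)$.
> 3. Play $X_t=X$ and observe $l_t$.

**Theorem 4.** *If $T\ge n^6$ and $\eta\le1/(160\sqrt{T\log n})$, then PolyProd runs Prod with accuracy $\delta$. It uses $O(nT(n^2+\log(1/\delta)))$ arithmetic operations per round.*

## 3 Comparison of Exp2's and Prod's Complexity

The two updates agree to first order in $\eta$. At rates near $1/\sqrt T$, however, the second-order terms accumulate into the matrix $J$, which couples the coordinates.

The logarithm in the threshold can be seen from both sides. Suppose the diagonal of $J$ is at most $b$. In the upper bound, the $L$-th correction to the regularizer has relative size at most $L!\,(Cb)^L$. Truncating at the smallest such bound leaves an error $e^{-\Omega(1/b)}$, which is negligible when $b\log n$ is small.

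The lower bound shows that effects of size $e^{-O(1/b)}$ really occur. The sum of many bits is an integer, so summing them out leaves a periodic ripple of height about $e^{-2\pi^2/b}$. When $b\log n$ is large, the hypercube has room for enough copies of this ripple to encode Max-Cut.

## 4 Lower Bounds

Fix an integer $a\ge6$ and let $T=n^a$. Learning rates are assumed to be efficiently computable functions of $n$.

**Theorem 5.** *Let $14/\sqrt{T\log n}\le\eta\le1/(2n)$. If a randomized polynomial time algorithm runs Prod with accuracy $1/2$ on all $L_\infty$ losses, then $\mathrm{NP}=\mathrm{RP}$.*

This includes $\eta=c/\sqrt T$ for every constant $c>0$, and in particular the rate used by PolyExp. The reduction also covers the textbook setting for $2^n$ experts, in which every expert's loss lies in $[-1,1]$.

**Corollary 6.** *The same conclusion holds for losses with $\|l_t\|_1\le1$ and the rate $\eta=\sqrt{n\log2/T}$.*

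## 5 Conclusions

Exp2 on the hypercube is tractable at every learning rate, while Prod has a computational threshold at $\Theta(1/\sqrt{T\log n})$. These results concern computation and do not improve the known regret bounds. We have not optimized the two constants, and we do not know whether there is a sharp constant between them. Horizons below $n^6$, where the cubic terms of Prod's update can matter, also remain open.

## 6 Proofs

For $x\in[0,1]^n$ let $d_i=x_i(1-x_i)$ and $D=\operatorname{diag}(d_i)$. The entropic regularizer
$$R(x)=\sum_i x_i\log x_i+(1-x_i)\log(1-x_i)$$
has Hessian $D^{-1}$. Unless stated otherwise, $x$ lies in the open cube. For $J$ positive semidefinite or close to zero, define the symmetric matrices
$$P=J(I+DJ)^{-1},\qquad A=(D^{-1}+J)^{-1}=D-DPD .$$
Differentiating gives
$$\partial P/\partial x_k=\big(x_k-(1-x_k)\big)Pe_ke_k^\top P. \tag{1}$$

Let $\Gamma$ be the Fenchel conjugate of $\Lambda$. Then $(\nabla^2\Gamma(x))^{-1}$ is the covariance of the distribution $\mu_{J,h}$ whose mean is $x$. Since each $X_i$ is a bit,
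$$\big[(\nabla^2\Gamma(x))^{-1}\big]_{ii}=d_i . \tag{2}$$
We will construct an explicit function with a controlled Hessian that almost satisfies (2). We then show that this forces its conjugate to be uniformly close to $\Lambda$.

### 6.1 Diagrams

**Definition.** A *diagram* is a connected multigraph $(V,E)$ with at least one edge and no bridge, where self-loops are allowed. It has an ordered list of at most two *roots*, which may coincide. Each vertex $u$ has a weight $f_u(y)=y^{a_u}(1-y)^{b_u}$ with nonnegative integer exponents, and $a_u,b_u\ge1$ unless $u$ is a root.

The *order* of the diagram is $|E|-|V|+1$, and its *size* is $|E|+\sum_u(a_u+b_u)$. Its *value* is
$$\sum_{\iota:V\to[n]}\ \prod_{u\in V}f_u(x_{\iota(u)})\prod_{uv\in E}P_{\iota(u)\iota(v)},$$
where the indices of the roots are prescribed.

Thus the value is a scalar, a vector or a matrix, according to the number of roots. If two roots coincide, it is a diagonal matrix.

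**Lemma 7.** *Let $J$ be admissible, and let $M$ be the value of a diagram of order $L$ with two roots. Then $\|D^{1/2}MD^{1/2}\|\le\beta^L$.*

*Proof.* Let $S=J^{1/2}DJ^{1/2}$ and $v_j=(I+S)^{-1/2}J^{1/2}e_j$. Then
$$P_{ij}=v_i^\top v_j,\qquad \|v_j\|^2\le\beta,\qquad \sum_jd_jv_jv_j^\top=S(I+S)^{-1}\preceq I .$$
In particular $\|D^{1/2}PD^{1/2}\|\le1$.

For $a\ge1$, let $W_a$ be the linear map $e_j\mapsto\sqrt{d_j}\,v_j^{\otimes a}$. The matrix $W_a^\top W_a$ is the entrywise product of $D^{1/2}PD^{1/2}$ with $a-1$ copies of $P$. Schur's inequality $\|Y\circ P\|\le\|Y\|\max_jP_{jj}$ gives $\|W_a\|\le\beta^{(a-1)/2}$. Hence, if $|f(j)|\le d_j$ and $a,b\ge1$,
$$\Big\|\sum_jf(j)\,v_j^{\otimes b}(v_j^{\otimes a})^\top\Big\|=\big\|W_b\operatorname{diag}(f(j)/d_j)W_a^\top\big\|\le\beta^{(a+b-2)/2}. \tag{3}$$

We allow arbitrary vertex weights with $|f_u(j)|\le1$ at roots and $|f_u(j)|\le d_j$ elsewhere, and prove two claims together by induction on $|E|$:

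(a) With one root, every entry of the value is at most $\beta^L$ in absolute value.

(b) With two distinct roots, $\|D^{1/2}MD^{1/2}\|\le\beta^L$.

Claim (a) covers coinciding roots, since $D\preceq I$.

Suppose first that the graph is a union of edge-disjoint graphs $G'$ and $G''$ that share one vertex $u$, where both have edges and all roots lie in $G'$. Both are connected and bridgeless, and their orders $L',L''$ add up to $L$. Root $G''$ at $u$ with weight 1. By (a), summing over its other vertices multiplies the weight of $u$ by a factor of absolute value at most $\beta^{L''}$. The induction hypothesis for $G'$ finishes this case.

Now suppose there is no such decomposition. A single self-loop satisfies (a) because $P_{jj}\le\beta$. In all remaining cases there are no self-loops. We use the following theorem of Lempel et al. (1967). If a connected graph has no cut vertex and $st$ is an edge, its vertices can be ordered with $s$ first and $t$ last so that every other vertex has both an earlier and a later neighbor.

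For (b), let $s,t$ be the roots. After adding an edge $st$ the graph has no cut vertex, so such an ordering exists. Direct the original edges forward. For unit vectors $y,y'$, compute $y^\top D^{1/2}MD^{1/2}y'$ by processing the vertices in order, keeping a tensor with one factor for each edge that leaves the processed set.

- The root $s$ creates the tensor $W_{\deg s}(f_sy)$, of norm at most $\beta^{(\deg s-1)/2}$.
- Each intermediate vertex $u$ applies an operator of the form (3) to its incoming factors. This operator has norm at most $\beta^{(\deg u-2)/2}$.
- The root $t$ pairs the result with $W_{\deg t}(f_ty')$, of norm at most $\beta^{(\deg t-1)/2}$.

The exponents sum to $|E|-|V|+1=L$.

For (a), let $s$ be the root, with index $j$. The graph has no cut vertex. Choose an edge $e=st$ and an ordering as above. Direct the other edges forward, and regard $e$ as leaving $t$. The vertex $t$ has an incoming edge because $e$ is not a bridge. Start with $f_s(j)v_j^{\otimes(\deg s-1)}$, apply (3) at every other vertex, and pair the result with $v_j$. The total exponent is $\frac12\deg s+\frac12\sum_{u\ne s}(\deg u-2)=L$. ∎

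We need two operations on diagrams.

*Differentiation.* Take a diagram of size $s$ with at most one root, and differentiate its value in $x_k$. The derivative either removes one factor from the weight of a vertex, or subdivides an edge by (1). The affected vertex becomes a new root with index $k$. We obtain a signed sum of at most $2s$ diagrams, each of the same order and of size at most $s+2$.

*Gluing.* Let $M_1,\dots,M_r$ be values of diagrams with two roots, and consider
$$\operatorname{tr}(DPD\,M_1AM_2\cdots AM_r).$$
Expand each $A$ as $D-DPD$. A factor $DPD$ joins two roots by a new edge and multiplies the weight at each end by $y(1-y)$. A factor $D$ merges two roots and multiplies the product of their weights by $y(1-y)$.

Each of the $2^{r-1}$ terms is therefore a ring of the original graphs. It has no bridge, and every vertex has a factor $y(1-y)$, so it is a diagram without roots. Its order is one more than the sum of the orders. Its size is at most $5r$ more than the sum of the sizes.

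### 6.2 A Corrected Regularizer

The *mass* of a linear combination of diagrams is the sum of the absolute values of its coefficients. Let
$$U_1=\tfrac12\log\det(I+DJ),\qquad H_1=\nabla^2U_1 .$$
We have $\partial_iU_1=\frac12((1-x_i)-x_i)P_{ii}$. One more differentiation writes $H_1$ as a combination, of mass 3, of diagrams of order 1 and size at most 4.

Given $H_1,\dots,H_L$, use gluing to expand
$$\frac12\sum_{r\ge1}(-1)^r\sum_{\substack{L_1+\dots+L_r=L\\ L_i\ge1}}\operatorname{tr}(DPD\,H_{L_1}AH_{L_2}\cdots AH_{L_r}) \tag{4}$$
into diagrams. Divide the coefficient of each diagram by its number of edges, and call the result $U_{L+1}$. Let $H_{L+1}=\nabla^2U_{L+1}$, expanded by differentiation. The diagrams and their coefficients do not depend on $n$, $J$ or $x$.

**Lemma 8.** *The diagrams in $H_L$ have order $L$ and size at most $9L-5$. The mass $m_L$ of $H_L$ is at most $3\cdot200^{L-1}L!$.*

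*Proof.* This holds for $L=1$. Assume it up to $L$. The diagrams in $U_{L+1}$ have order $L+1$, hence at least $L+1$ edges, and have size at most $9L$. Differentiating twice gives size at most $9L+4$, and multiplies the mass by at most $18L(18L+4)\le324L(L+1)$. Therefore
$$m_{L+1}\le81L\sum_{r\ge1}\ \sum_{L_1+\dots+L_r=L}\ \prod_i2m_{L_i}.$$
The inner sum has $\binom{L-1}{r-1}$ terms, and in each of them $\prod_iL_i!\le(L-r+1)!$. Since $\binom{L-1}{r-1}(L-r+1)!\le L!/(r-1)!$,
$$m_{L+1}\le81L\cdot L!\sum_{r\ge1}\frac{6^r\,200^{L-r}}{(r-1)!}\le486e^{0.03}\,200^{L-1}(L+1)!\le3\cdot200^L(L+1)!.\qquad∎$$

**Lemma 9.** *In any dimension, for fixed $x$ and $k$, as $J\to0$,*
$$\nabla^2\Gamma(x)=D^{-1}+J+\sum_{L\le k}H_L+O(\|J\|^{k+1}).$$

*Proof.* Let $U=\Gamma-R-\frac12x^\top Jx$ and $H=\nabla^2U$. The function $U$ is analytic in $(J,x)$ and vanishes at $J=0$. At fixed $x$, the derivative of $\Gamma$ in a direction $\dot J$ is $\frac12\mathbb E[X^\top\dot JX]$. So the derivative of $U$ is $\frac12\operatorname{tr}(\dot J(A^{-1}+H)^{-1})$. That of $U_1$ is $\frac12\operatorname{tr}(\dot JA)$.

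Let $\mathcal E$ denote differentiation in the direction $\dot J=J+JDJ$. Since $A=D(I+JD)^{-1}=(I+DJ)^{-1}D$, we have $A\dot JA=DPD$. Expanding the inverse gives
$$\mathcal EU=\mathcal EU_1+\frac12\sum_{r\ge1}(-1)^r\operatorname{tr}\big(DPD\,H(AH)^{r-1}\big). \tag{5}$$

Read (5) as an equation for a formal power series in $J$ with no constant term, whose coefficients are smooth in $x$. It has at most one solution. Indeed, suppose two solutions first differ in degree $j$, by a term $\Delta$. Their left sides then differ in degree $j$ by $j\Delta$. Their right sides agree in degree $j$, because $P$ has no constant term.

From $\mathcal EA=-A\dot JA=-DPD$ we get $\mathcal EP=P$. Thus $\mathcal E$ multiplies the value of a diagram by its number of edges. Also $U_L$ has no terms of degree below $L$. By (4), the formal series $\sum_LU_L$ solves (5), so it is the Taylor series of $U$. ∎

Lemma 9 concerns small $J$, whereas an admissible $J$ can have a large norm. The next lemma bridges this gap by replicating the coordinates. Let
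$$K=\lceil30\log n\rceil,\qquad\varepsilon=11\cdot2^{-K-1},\qquad\widetilde\Gamma(x)=R(x)+\tfrac12x^\top Jx+\sum_{L\le K}U_L(x).$$
Then $800\beta K\le1$. For $L\le K$, Lemma 8 gives $m_L\beta^L\le3\beta(200\beta K)^{L-1}\le3\beta\,4^{1-L}$. Hence
$$\sum_{L\le K}m_L\beta^L\le4\beta,\qquad\sum_{L\le K}2^Lm_L\beta^L\le12\beta\le\tfrac12 . \tag{6}$$

**Lemma 10.** *If $J$ is admissible, then $\nabla^2\widetilde\Gamma\succeq(1-4\beta)D^{-1}$, and for every $i$,*
$$\Big|\big[(\nabla^2\widetilde\Gamma)^{-1}\big]_{ii}-d_i\Big|\le\varepsilon d_i .$$

*Proof.* The first claim follows from $J\succeq0$, Lemma 7 and (6).

For the second, write $H_L=B_L+C_L$, where $B_L$ collects the diagrams with distinct roots and $C_L$ those with coinciding roots. For a truncation level $k$, put $B(z)=\sum_{L\le k}z^LB_L$ and $C(z)=\sum_{L\le k}z^LC_L$. Define
$$E_k(z;J)=z\big[(D^{-1}+J+B(z)+C(z))^{-1}\big]_{ii}+(1-z)\big[(D^{-1}+C(z))^{-1}\big]_{ii}-d_i .$$
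We must bound $E_K(1;J)$. We first show that $E_K(z;J)$ vanishes to order $K+1$ at $z=0$.

Let $\Pi$ be the $N\times N$ projection with all entries $1/N$. Consider the model in dimension $nN$ with matrix $J\otimes\Pi$, at the point $x\otimes\mathbf 1$. Its matrix $P$ is $P\otimes\Pi$. In the value of a diagram, each edge therefore gains a factor $1/N$ and each non-root vertex gains a factor $N$. So $B_L$ becomes $N^{-L}B_L\otimes\Pi$, and $C_L$ becomes $N^{-L}C_L\otimes I$.

With $z=1/N$, the truncated Hessian of Lemma 9 for this model is
$$\big(D^{-1}+J+B(z)+C(z)\big)\otimes\Pi+\big(D^{-1}+C(z)\big)\otimes(I-\Pi).$$
At any copy of coordinate $i$, its inverse has diagonal entry $d_i+E_k(1/N;J)$. Replace $J$ by $sJ$, and apply Lemma 9 and (2) in dimension $nN$. For every fixed $N$ we get
$$E_k(1/N;sJ)=O(s^{k+1})\quad\text{as }s\to0 .$$

The matrices $B$ and $C$ vanish at $s=0$, so each Taylor coefficient of $E_k(z;sJ)$ in $s$ is a polynomial in $z$. The coefficients of $s^0,\dots,s^k$ vanish at every $z=1/N$, and hence vanish identically.

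Let $e_\ell(s)$ be the coefficient of $z^\ell$ in $E_k(z;sJ)$. It is the same function for all $k\ge\ell$. Since $E_k$ is jointly analytic at $(z,s)=(0,0)$, we have $e_\ell(s)=O(s^{k+1})$ for all such $k$. But $e_\ell$ is a rational function of $s$, and it has no pole in $[0,1]$ because $J\succeq0$. Thus $e_\ell(1)=0$, which proves the claimed vanishing.

Now take $k=K$ and complex $z$ with $|z|\le2$. Multiply each of the two matrices inverted in $E_K$ by $D^{1/2}$ on both sides. By Lemma 7 and (6), each becomes a real symmetric matrix that is at least $I$, plus a matrix of norm at most $1/2$. Its inverse therefore exists and has norm at most 2. So $E_K(z;J)$ is analytic on the disc, and
$$|E_K(z;J)|\le(2\cdot2+3\cdot2+1)d_i=11d_i .$$
The maximum principle for $E_K(z;J)/z^{K+1}$ gives $|E_K(1;J)|\le11\cdot2^{-K-1}d_i$. ∎

### 6.3 From the Regularizer to the Partition Function

Let $J$ be admissible. Since $\det(I+DJ)\ge1$, the function $\widetilde\Gamma-R$ is smooth on the closed cube. At a vertex $X$ we have $D=0$, so every $U_L$ vanishes and $\widetilde\Gamma(X)=\frac12X^\top JX$. Define
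$$\widetilde\Lambda(h)=\max_{x\in[0,1]^n}\big(h^\top x-\widetilde\Gamma(x)\big).$$
The maximizer $\tilde x(h)$ is interior, because $R$ has infinite slope at the boundary. By Lemma 10 it is unique and smooth in $h$. We have $\nabla\widetilde\Lambda=\tilde x$ and $\nabla^2\widetilde\Lambda=(\nabla^2\widetilde\Gamma(\tilde x))^{-1}$.

**Lemma 11.** *For all $h$, $|\widetilde\Lambda(h)-\Lambda(h)|\le3n\varepsilon\le n^{-18}$.*

*Proof.* Vary $h_i$ with the other coordinates fixed. By Lemma 10, the derivative of $\log(\tilde x_i/(1-\tilde x_i))$ lies in $[1-\varepsilon,1+\varepsilon]$. So this function vanishes at some point $h^\star$.

Write $\sigma(r)=1/(1+e^{-r})$. At $h_i=h^\star+r$, both $\tilde x_i$ and $\sigma(r)$ lie between $\sigma((1-\varepsilon)r)$ and $\sigma((1+\varepsilon)r)$. Therefore
$$\int_{\mathbb R}|\tilde x_i-\sigma(r)|\,dr\le2\log2\,\Big(\frac1{1-\varepsilon}-\frac1{1+\varepsilon}\Big)\le3\varepsilon .$$
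It follows that $\widetilde\Lambda-\log(1+e^{h_i-h^\star})$ varies by at most $3\varepsilon$ along the line.

Both $1+e^{h_i-h^\star}$ and $e^\Lambda$ are positive affine functions of $e^{h_i}$, so their ratio is monotone. Thus, along every coordinate line, $\Delta=\widetilde\Lambda-\Lambda$ is a monotone function plus a function that varies by at most $3\varepsilon$.

Let $r\ge\|h\|_\infty$. We can move any one coordinate of $h$ to $r$ or to $-r$ while decreasing $|\Delta|$ by at most $3\varepsilon$. Doing so for each coordinate gives
$$|\Delta(h)|\le3n\varepsilon+\max_{X\in\{0,1\}^n}\big|\Delta\big(r(2X-\mathbf 1)\big)\big| .$$
For $h=r(2X-\mathbf 1)$ we have $h^\top x=r\|X\|_1-r\|x-X\|_1$. As $r\to\infty$, both $\widetilde\Lambda(h)-r\|X\|_1$ and $\Lambda(h)-r\|X\|_1$ therefore tend to $-\frac12X^\top JX$. So the maximum tends to zero. Finally, $\varepsilon\le6n^{-20}$. ∎

### 6.4 Mixing of Glauber Dynamics

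We use the following result. Its authors state it for the influence matrix, which is similar to the correlation matrix minus the identity.

**Lemma 12** (Anari et al., 2020, Theorem 1.3). *Let $\mu$ be a positive distribution on $\{0,1\}^n$ and let $0\le\kappa<1$. Suppose that, after conditioning on the values of any set of at most $n-2$ coordinates, the correlation matrix of the remaining coordinates has largest eigenvalue at most $1+\kappa$. Then Glauber dynamics has spectral gap at least $\frac1n\prod_{k=1}^{n-1}(1-\kappa/k)$.*

*Proof of Theorem 3.* We first bound $\Sigma=\nabla^2\Lambda(h)$ with a small additive error. Let $\zeta=n^{-6}$, so that $|\widetilde\Lambda-\Lambda|\le\zeta^3$. By Lemma 10,
$$0\preceq\nabla^2\widetilde\Lambda\preceq D(\tilde x)/(1-4\beta)\preceq I .$$
Comparing difference quotients of $\Lambda$ and $\widetilde\Lambda$ with step $\zeta$ gives $|\tilde x_i(h)-\mathbb EX_i|\le2\zeta$. The map $\tilde x$ is 1-Lipschitz. Hence, for a unit vector $u$ and $|r|\le\zeta$,
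$$d_i(\tilde x(h+ru))\le\Sigma_{ii}+3\zeta .$$

Let $\varphi(r)=\Lambda(h+ru)$. Its second and third derivatives are central moments of $u^\top X$, whose range has length at most $\sqrt n$. So $|\varphi'''|\le\sqrt n\,\varphi''$. Comparing second differences of $\Lambda$ and $\widetilde\Lambda$ now gives
$$e^{-\sqrt n\zeta}\,u^\top\Sigma u\le\frac{\varphi(\zeta)+\varphi(-\zeta)-2\varphi(0)}{\zeta^2}\le\frac{\sum_iu_i^2\Sigma_{ii}+3\zeta}{1-4\beta}+4\zeta .$$
For large $n$ and every $h$, it follows that
$$\Sigma\preceq(1+5\beta)\big(\operatorname{diag}(\Sigma)+7\zeta I\big). \tag{7}$$

Next we handle coordinates of small variance. Fix $i\ne j$, and let $\pi_{ab}=\Pr(X_i=a,X_j=b)$. The odds ratio $\pi_{00}\pi_{11}/(\pi_{01}\pi_{10})$ does not depend on $h_i$ or $h_j$. Choose these two numbers so that both bits are unbiased. By (7) their correlation $\rho$ then satisfies $|\rho|\le1/3$. So the odds ratio, which equals $(1+\rho)^2/(1-\rho)^2$, lies in $[1/4,4]$.

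Return to the original $h$. The bound on the odds ratio implies $\pi_{ab}\le4\Pr(X_i=a)\Pr(X_j=b)$, and so
$$|\Sigma_{ij}|=|\pi_{00}\pi_{11}-\pi_{01}\pi_{10}|\le16\,\Sigma_{ii}\Sigma_{jj}.$$
If $\Sigma_{ii}<n^{-4}$, the correlation of $X_i$ with any other bit is therefore at most $8n^{-2}$ in absolute value. All such entries together form a matrix of norm at most $8/n$. Applying (7) to the remaining coordinates, the largest eigenvalue of the correlation matrix is at most
$$(1+5\beta)(1+7n^{-2})+8/n\le1+6\beta .$$

This proves the covariance bound. Sending coordinates of $h$ to $\pm\infty$ shows that it also holds after any conditioning. By Lemma 12, the spectral gap is at least $\frac1n(1-6\beta(1+\log n))\ge\frac1{2n}$. ∎

### 6.5 Accuracy of PolyProd

*Proof of Theorem 2.* For $|y|\le1/2$,
$$|\log(1-y)+y+y^2/2|\le|y|^3. \tag{8}$$
Apply this with $y=\eta X^\top l_\tau$ and sum over $\tau<t$. We find that $\log w_t(X)$ is within $T\eta^3n^3$ of $h^\top X-\frac12X^\top JX$. The logarithms of the two normalizing constants differ by at most the same amount. ∎

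*Proof of Theorem 4.* The matrix $J$ of Theorem 2 is admissible, and $T\eta^3n^3\le\beta^{3/2}$. So $p_t$ and $\mu_{J,h}$ agree pointwise within a factor $\gamma=\exp(2\beta^{3/2})$.

The spectral gap of Glauber dynamics is the infimum of $\frac1n\sum_i\mathbb E[\operatorname{Var}(f\mid X_{-i})]/\operatorname{Var}f$ over nonconstant $f$. Each term here is a minimum of expected squares, so it changes by a factor of at most $\gamma$ between the two distributions. By Theorem 3, the gap for $p_t$ is at least $1/(2\gamma^2n)\ge1/(3n)$.

The leader $X^0$ maximizes $h^\top X$, and $0\le X^\top JX\le\beta n^2$ for all $X$. Hence $p_t(X^0)\ge\gamma^{-1}2^{-n}e^{-\beta n^2/2}\ge e^{-n^2}$. The chain is reversible with nonnegative eigenvalues. After $S$ steps, its total variation distance from $p_t$ is therefore at most $p_t(X^0)^{-1/2}e^{-S/(3n)}$. This is at most $\delta$ for the number of steps in PolyProd.

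If we store the numbers $X^\top l_\tau$ for $\tau<t$, each step takes $O(T)$ operations. ∎

## Appendix A Supplementary Proofs

### A.1 Lower Bound under $L_\infty$ Losses

*Proof of Theorem 5.* We reduce from Max-Cut. Take a simple graph with $k$ vertices, where $k$ is large, with edge set $E$ and maximum cut $\mathrm{OPT}$. For $s\in[-1,1]^k$ let
$$\operatorname{cut}(s)=\sum_{uv\in E}\frac{1-s_us_v}2 .$$
This function is multilinear, so its maximum is $\mathrm{OPT}$. Set
$$n=k^{14},\qquad m=k^5,\qquad M=2k^6,\qquad\alpha^2=\frac{2\pi^2}{3\log k},\qquad q=e^{-2\pi^2/\alpha^2}=k^{-3}.$$

**The distribution.** Give each graph vertex $v$ a block of $M^2$ bits. If $Y_v$ is their sum, put
$$y_v=(Y_v-M^2/2)/M,\qquad s_v=\cos2\pi y_v .$$
For each edge $uv$ and each of the two signs, create $m$ *gadgets* $g$ with $c_g=y_u\pm y_v+\frac12$. Each gadget has $M$ bits of its own, with sum $Z_g$. There are at most $k^7$ gadgets and at most $6k^{13}\le n$ bits in total. The other coordinates are unused.

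Write $Z_g-M/2-c_g=a_g^\top X-b_g$, and define
$$\nu(X)\propto\exp\Big(-\frac{\alpha^2}2\sum_g(a_g^\top X-b_g)^2\Big).$$
A gadget bit occurs in one form $a_g$, with coefficient 1. A vertex bit occurs in at most $2mk=M$ forms, with coefficients $\pm1/M$. Thus
$$\sum_g|a_{g,i}|\le1\ \text{ for all }i,\qquad|b_g|\le n\ \text{ for all }g. \tag{9}$$

**A sample reveals the maximum cut.** Let $\rho_j=\binom M{M/2+j}/\binom M{M/2}$, which is zero for $|j|>M/2$. For the other $j$ it equals $\prod_{i=1}^{|j|}\big(1-\frac{2i-1}{M/2+i}\big)$. Hence
$$1-2j^2/M\le\rho_j\le1\quad\text{for all }j\in\mathbb Z. \tag{10}$$
After summing out the gadget bits, the vertex bits have density proportional to $\prod_gf(c_g)$ with respect to the uniform distribution, where
$$f(c)=\frac{\alpha}{\sqrt{2\pi}}\sum_{j\in\mathbb Z}\rho_j\,e^{-\alpha^2(j-c)^2/2}.$$

If every $\rho_j$ is replaced by 1, Poisson summation gives the value $1+2\sum_{r\ge1}q^{r^2}\cos2\pi rc$. By (10) this is an upper bound on $f(c)$. For $|c|\le2$ it exceeds $f(c)$ by only $O(\alpha^{-2}/M)$. Therefore
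$$\log f(c)\le2q\cos2\pi c+O(k^{-6}\log k)$$
for all $c$, and the matching lower bound holds for $|c|\le2$. Summed over all gadgets, the errors are $O(k\log k)$. The main terms sum to
$$\sum_g2q\cos2\pi c_g=-4qm\sum_{uv\in E}s_us_v=8k^2\operatorname{cut}(s)-4k^2|E| .$$

Choose $y^\star\in\{0,\frac12\}^k$ whose signs $s_v$ give a maximum cut. At $y^\star$ all $|c_g|\le2$. By (10) with $M^2$ in place of $M$, the event $y=y^\star$ has uniform probability at least $(2(M^2+1))^{-k}=e^{-O(k\log k)}$. Comparing with this event gives
$$\nu\big(\operatorname{cut}(s)\le\mathrm{OPT}-\tfrac12\big)\le\exp\big(-4k^2+O(k\log k)\big)=o(1). \tag{11}$$

**Prod reaches this distribution.** Let $T'$ be the largest power of two below $T$, so that $T'\ge T/2$. Assign to the gadgets distinct nonconstant columns $(\chi_{t,g})_{t\le T'}$ of the Sylvester–Hadamard matrix of order $T'$. These columns have entries $\pm1$, are orthogonal, and each sums to zero. Put $h=\alpha^2\sum_gb_ga_g$, and define the losses by
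$$\eta\,l_t=\frac{\alpha}{\sqrt{T'}}\sum_g\chi_{t,g}\,a_g-\frac h{T'},\qquad t=1,\dots,T'.$$
By (9), and since $2\alpha^2=56\pi^2/(3\log n)<185/\log n$,
$$\|\eta l_t\|_\infty\le\frac\alpha{\sqrt{T'}}+\frac{\alpha^2n}{T'}\le\frac{13.7}{\sqrt{T\log n}} . \tag{12}$$
So the losses satisfy the $L_\infty$ assumption. Moreover,
$$-\sum_t\eta X^\top l_t=h^\top X,\qquad\sum_t(\eta X^\top l_t)^2=\alpha^2\sum_g(a_g^\top X)^2+\frac{(h^\top X)^2}{T'} .$$
The last term is at most $\alpha^4n^4/T'=o(1)$. By (12) and $T\ge n^6$, the errors in (8) also sum to $o(1)$. Rounding the losses to precision $T^{-2}$ keeps them in $[-1,1]^n$ and changes each log-weight by $O(1/T)$. Hence $p_{T'+1}(X)=(1+o(1))\nu(X)$ uniformly in $X$.

**The reduction.** To decide whether $\mathrm{OPT}\ge B$ for an integer $B$, construct these losses and run the assumed algorithm in round $T'+1$. Compute $\operatorname{cut}(s)$ from its output to within $1/8$, and accept if the result exceeds $B-3/4$. This takes time polynomial in $k$.

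If $\mathrm{OPT}\le B-1$, we never accept. If $\mathrm{OPT}\ge B$, we accept with probability at least $1/2-o(1)$ by (11). So Max-Cut is in RP. ∎

### A.2 Lower Bound at the Textbook Rate

*Proof of Corollary 6.* Use the same construction on $n_0=k^{14}$ coordinates, and pad it with zero losses to dimension $n=n_0^2$. By (12),
$$\|\eta l_t\|_1\le\frac{13.7\,n_0}{\sqrt{T\log n_0}}=o\big(\sqrt{n/T}\big).$$
So $\|l_t\|_1\le1$ for large $k$, and the rest of the proof is unchanged. ∎
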